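# Optimal Dating of Change-Points for Density Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

When each series of a panel breaks at its own random date, the density of the dates can be estimated by dating every break by least squares and deconvolving. This paper asks whether some other dating rule would be easier to deconvolve. We work in the Brownian limit of the shrinking-shift model, with known scale parameters, and allow every rule whose error is independent of the true date. The characteristic function of the standardized error always satisfies $\int_0^N t^2|\varphi(t)|^2dt\le(\pi/2+o(1))\log N$, so no rule has a slower power decay than the $|t|^{-3/2}$ of least squares. The constant, however, can be improved. For every $c<\sqrt{\pi/2}$, a randomized rule arbitrarily close to least squares has $\varphi(t)\sim c|t|^{-3/2}$. Among fixed rules with finite variance, least squares therefore has efficiency $2/\pi$ for estimating a density in a Sobolev ball. Rules that depend on the number $n$ of series, with uniformly bounded variance, gain exactly a logarithm. For densities with $\int(f'')^2\le Q$ and a common scale $\omega$, the minimax MISE over both steps is asymptotic to $(2/\pi)\{Q\omega^3/(n\log n)\}^{1/2}$.

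JEL: C13, C14, C23. Key words: deconvolution, efficiency bound, multiplicative chaos, panel, structural break.

## 1 Introduction

Firms, markets and patients respond to a common shock with different delays. Carrasco and Peltier (2024) estimate the distribution of these delays in two steps. They date the break of each series by least squares, and then remove the dating error by deconvolution. The error follows the Picard-Yao distribution, whose density has a sharp peak at zero. Its characteristic function decays only like $|t|^{-3/2}$, and the Mean Integrated Squared Error (MISE) is of order $n^{-1/2}$.

In most deconvolution problems the measurement error is imposed on the statistician. Here it is chosen, because least squares is only one way to date a break. The aim of this paper is to find the best choice. The usual criterion of a small variance does not settle the question, since deconvolution favors an error whose density is *rough*. How rough can the error of a break date be?

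We answer in the Brownian limit of the shrinking-shift model with known scale parameters, and make three contributions. First, we bound the high-frequency content of every dating error that is independent of the true date. The bound shows that the exponent $3/2$ is a limit set by the model itself. Second, we construct rules that approach the bound. They move the least-squares date by an arbitrarily small amount and raise the squared tail of the characteristic function by any factor below $\pi/2$. Third, we derive the exact asymptotic minimax MISE over Sobolev balls when both steps are optimized. Among fixed rules with finite variance, least squares has efficiency $2/\pi$. Rules of bounded variance tuned to the size of the panel improve the rate $n^{-1/2}$ to $(n\log n)^{-1/2}$, and no further.

The analysis draws on three literatures. The first concerns the limit distribution of break dates (Picard (1985), Yao (1987), Bai (1997)). It compares estimators by their risk. For example, the limit variance is $26$ for least squares and $16\zeta(3)\approx19.2$ for the posterior mean (Ibragimov and Has'minskii (1981), Rubin and Song (1995)). We know of no earlier bound on the Fourier tail of an arbitrary dating error.

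The second concerns deconvolution with a given error law (Fan (1991), Delaigle and Meister (2008)). Our minimax constants use the method of Pinsker (1980) and Golubev (1992), with the van Trees inequality (Gill and Levit (1995)). The lower bounds resemble those of Barnes, Han and Özgür (2020), who bound the total Fisher information in a message of a few bits. In our problem the message is a date.

The third concerns exceptional times of Brownian motion (Orey and Taylor (1974)). The closest idea is due to Davis and Monroe (1984). They showed that adding a small enough square-root cusp to a Brownian path at a random time leaves its law absolutely continuous; see also Yaskov (2022). Our rules look for such cusps, by sampling from the Gaussian multiplicative chaos of Kahane (1985).

Section 2 sets out the model. Section 3 gives the bound and Section 4 the constructions. Sections 5 and 6 derive the minimax risks, Section 7 concludes, and Section 8 contains the proofs.

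## 2 Model and overview

Consider the regression
$$y_t=x_t'\beta+z_t'\delta_T\,I(t>k)+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$
where $z_t$ is a subvector of $x_t$. Let $\Sigma=E(z_tz_t')$, $\sigma^2=E(\varepsilon_t^2)$ and $\omega=\sigma^2/\delta_T'\Sigma\delta_T$. Measure time in units of $\omega$. When the shift shrinks, the least-squares criterion near the break converges to
$$Y(u)=W(u)-\tfrac12|u-k|+\tfrac12|k|,\qquad u\in\mathbb R,\tag{2}$$
where $W$ is a two-sided standard Brownian motion. We take (2) as the observation and write $P_k$ for its law. By the Cameron-Martin formula, $dP_k/dP_0=e^{Y(k)}$.

For a function or measure $f$, let $\varphi_f(t)=\int e^{itx}f(dx)$. The least-squares date is $\hat k=\arg\max Y$. Its error $\xi=\hat k-k$ has the Picard-Yao density
$$f_\xi(x)=\tfrac32e^{|x|}\Phi\big(-\tfrac32\sqrt{|x|}\big)-\tfrac12\Phi\big(-\tfrac12\sqrt{|x|}\big),$$
so that $f_\xi(0)=1/2$. Its characteristic function $\varphi_\xi$ is real, has no zero, and satisfies $\varphi_\xi(t)\sim|t|^{-3/2}$ (Carrasco and Peltier (2024), Lemma 1).

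**Definition.** A *dating rule* is a real statistic $\tilde k$ of $Y$, possibly randomized, such that the law of the error $\tilde\xi=\tilde k-k$ under $P_k$ does not depend on $k$. We write $\varphi(t)=Ee^{it\tilde\xi}$.

This is precisely the property that makes $\tilde k$ a classical noisy measurement of $k$. It holds for all translation-equivariant estimators, including least squares and the flat-prior posterior mean and median.

In the panel, series $j$ has its own scale $\omega_j$. A two-step procedure is as follows.

Step 1. A dating rule is applied to each series in its own time unit. This gives $\tilde k_j=k_j+\omega_j\tilde\xi_j$, where $\tilde\xi_j$ has characteristic function $\varphi_j$.

Step 2. The density $f_k$ is estimated by an arbitrary function of $\tilde k_1,\dots,\tilde k_n$.

The results on the MISE use the following assumptions.

A1. The $k_j$ are i.i.d. with density $f_k$. The Brownian motions and the randomizations are independent across series and independent of the $k_j$.

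A2. The $\omega_j$ are known and lie in a fixed compact subset of $(0,\infty)$.

A3. $f_k$ belongs to $\mathcal F=\{f\text{ density on }\mathbb R:\int(f^{(r)})^2\le Q\}$, for a given integer $r\ge2$ and a given $Q>0$.

For given rules in Step 1, the minimax risk is
$$\mathcal R_n=\inf_{\hat f_k}\ \sup_{f_k\in\mathcal F}\ E\int(\hat f_k-f_k)^2 .$$
With least-squares dates and $r=2$, this is the setting of Section 5 of Carrasco and Peltier (2024).

## 3 Tail of the characteristic function

The first result holds for all dating rules, without moment or smoothness conditions.

**Theorem 1.** There is an absolute constant $C$ such that, for every dating rule and every $N\ge10$,
$$\int_0^Nt^2|\varphi(t)|^2dt\le\frac\pi2\log N+2\pi\log\log N+C.\tag{3}$$

It follows that $\liminf_{t\to\infty}t^{3/2}|\varphi(t)|\le\sqrt{\pi/2}$. For instance, no rule has an exponential or a uniform error. For least squares, the left side of (3) is asymptotic to $\log N$, which is a fraction $2/\pi$ of the bound.

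The bound also applies to estimators in the original regression.

**Proposition 1.** In (1), let $(x_t)$ be stationary and ergodic with $\Sigma$ finite and positive definite. Let the errors be i.i.d. normal and independent of the regressors. Let $\delta_T=\delta_0v_T$ with $\delta_0\ne0$, $v_T\to0$ and $Tv_T^2\to\infty$, and fix $\tau\in(0,1)$. Suppose that, for every $v\in\mathbb R$, under $k=[\tau T]+[\omega v]$ an estimator $\tilde k_T$ satisfies $(\tilde k_T-k)/\omega\xrightarrow{d}\tilde\xi$, with a limit law free of $v$. Then $\tilde\xi$ is distributed as the error of a dating rule, and (3) holds.

## 4 Sharper dating rules

Our rules first locate the break roughly. They then pick a nearby date around which the path resembles a template $m$.

Fix $\epsilon\in(0,1]$ and an even $C^\infty$ density $w$ supported in $[-\epsilon/8,\epsilon/8]$. Draw $U$ uniformly on $[0,1]$ and $\zeta$ from $w$. Let $\check k$ maximize $Y$ over the grid $\epsilon(U+\mathbb Z)$, and define the pilot
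$$\bar k=\check k+\epsilon/2+\zeta .$$
Let $m$ be an even $C^\infty$ function supported in $[-\epsilon/8,\epsilon/8]$. For $|s|\le\epsilon/4$, put
$$X(s)=\int m'(u-\bar k-s)\,dY(u).$$
Draw $S$ from the density proportional to $w(s)e^{X(s)}$, and report $\tilde k=\bar k+S$.

**Lemma 1.** (i) The pilot is a dating rule whose error density $q$ satisfies $|\varphi_q|\le|\varphi_w|$. As $\epsilon\to0$, $q\to f_\xi$ uniformly, and $E(\tilde k-\hat k)^2\to0$ uniformly in $m$.

(ii) $\tilde k$ is a dating rule. Let $X^0$ be a centered Gaussian process with covariance $\int m'(u-s)m'(u-s')du$, and let $\mu$ be the random probability measure proportional to $w(s)e^{X^0(s)}ds$. Put $\nu=e^m-1$ and $b(x)=\int\nu(x+s)\mu(ds)$. Then the error density of $\tilde k$ is
$$g=e^mG,\qquad G(u)=E\int\frac{q(u-s)}{1+b(u-s)}\,\mu(ds).\tag{4}$$

Formula (4) shows that the template is printed onto the error density. It will not be cancelled by $G$ as long as $\mu$ is sufficiently spread out. A template with a square-root cusp gives the next result.

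**Theorem 2.** For every $c\in(0,\sqrt{\pi/2})$ and $\eta>0$, there is a dating rule such that $E(\tilde k-\hat k)^2\le\eta$, $\varphi$ has no zero, and
$$\varphi(t)\sim c\,|t|^{-3/2}\qquad\text{as }|t|\to\infty .$$
In particular, the constant $\pi/2$ in (3) is sharp.

**Remarks.**

- These rules can be used directly in the deconvolution kernel estimator of Carrasco and Peltier, with $\varphi$ in place of $\varphi_\xi$. The leading variance term is then divided by $c^2$.

- The ratio $2/\pi$ has a heuristic explanation. Near its maximum, a Brownian path falls on average like $\sqrt{8|u|/\pi}$. Arbitrarily close to the maximum, there are exceptional dates around which it falls on average almost as fast as $2\sqrt{|u|}$. The squared ratio of the two coefficients is $2/\pi$.

The rules of Theorem 2 spread the amount allowed by (3) evenly over all scales. A template of width $1/N$ concentrates it at frequencies of order $N$.

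**Proposition 2.** Let $H\not\equiv0$ be even, $C^\infty$ and compactly supported, with $\int_0^\infty x^2\varphi_H(x)^2dx<\pi/2$. For every $\eta>0$ there are dating rules, indexed by large $N$, such that $E(\tilde k-\hat k)^2\le\eta$ and, uniformly in $|t|\ge\sqrt N$,
$$\varphi(t)=N^{-3/2}\sqrt{\log N}\,\{\varphi_H(t/N)+o(1)\}.$$

## 5 Rate of convergence with a fixed rule

For the upper bounds we use the estimator of Delaigle and Meister (2008) with Pinsker's kernel and bandwidth $1/N$:
$$\hat f_k(x)=\frac1{2\pi}\int_{-N}^Ne^{-itx}\big(1-|t/N|^r\big)\frac{\sum_j\overline{\varphi_j(\omega_jt)}\,e^{it\tilde k_j}}{\sum_j|\varphi_j(\omega_jt)|^2}\,dt.\tag{5}$$
For a common scale $\omega$, define
$$\mathcal A(n)=\frac{(r+2)Q}2\left(\frac{r\,\omega^3}{2\pi(r+2)(r+4)Q\,n}\right)^{r/(r+2)}.$$

**Theorem 3.** Assume A1 to A3 and $\omega_j=\omega$. Suppose that one dating rule, with $E\tilde\xi^2<\infty$, is used for all $j$ and $n$.

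(i) If $\varphi$ has no zero and $|\varphi(t)|\sim c|t|^{-3/2}$ with $c>0$, then $\mathcal R_n\sim\mathcal A(c^2n)$, and (5) attains this risk for a suitable $N$.

(ii) For every such rule, whether or not the condition in (i) holds, $\limsup_n\mathcal R_n/\mathcal A(\pi n/2)\ge1$.

Consequently, if $\mathcal R_n^{LS}\sim\mathcal A(n)$ denotes the risk with least-squares dates,
$$\inf_{\text{fixed rules}}\ \limsup_{n\to\infty}\ \mathcal R_n/\mathcal R_n^{LS}=(2/\pi)^{r/(r+2)}.$$

In this sense least squares has efficiency $2/\pi$. Its accuracy with $n$ series can be matched with any fraction of them above $2/\pi\approx64\%$. No fixed rule matches it for all large $n$ with a smaller fraction.

## 6 Case where the rules depend on $n$

We now let the rule vary with both $j$ and $n$. Fix $V>E\xi^2=26$. Let $\mathcal R_n^*$ be the infimum of $\mathcal R_n$ over all choices of $n$ dating rules with $E\tilde\xi_j^2\le V$. Put $n_\omega=\sum_{j=1}^n\omega_j^{-3}$.

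**Theorem 4.** Assume A1 to A3. As $n\to\infty$,
$$\mathcal R_n^*\sim\frac{(r+2)Q}2\left(\frac{2r}{\pi^2(r+2)Q\,n_\omega\log n}\right)^{r/(r+2)}.$$

For $r=2$ and a common scale, Theorems 3 and 4 give the following values.

| First step | Asymptotic minimax MISE |
|---|---|
| Least squares | $\{Q\omega^3/(6\pi n)\}^{1/2}$ |
| Infimum over fixed rules, as in Theorem 3 | $\{Q\omega^3/(3\pi^2n)\}^{1/2}$ |
| Rules depending on $n$ | $(2/\pi)\{Q\omega^3/(n\log n)\}^{1/2}$ |

**Remarks.**

- The constant does not depend on $V$. Tolerating less accurate dates brings no first-order gain.

- The logarithmic gain is asymptotic. The first and third expressions in the table cross at $\log n=24/\pi$, and we make no claim about small panels.

## 7 Conclusion

The peak of the Picard-Yao density has the sharpest power behavior that a dating error can have, but not the sharpest constant. Inequality (3) determines both the efficiency of least squares and the minimax risk of dating followed by deconvolution.

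The results have two limits. The lower bounds on the MISE concern procedures that pass one date per series to the second step, and say nothing about procedures that retain more. Also, Theorems 2 to 4 are proved in the limit model (2) with known scales. How fast $T$ must grow for sample versions of the new rules to achieve the same gains is left open.

## 8 Proofs

Let $L=e^Y$, $A=\int L$ and $p=L/A$. Let $L^*$ and $p^*$ be the maxima of $L$ and $p$. The law of $p(k+\cdot)$ under $P_k$ does not depend on $k$. The letter $C$ denotes a generic constant.

The proof of Theorem 1 relies on the following lemma.

**Lemma 2.** (i) For every dating rule and every bounded continuous real $\Psi$,
$$E\Psi(\tilde\xi)\le E_0\sup_s\int\Psi(s-u)p(u)du .$$

(ii) $E_0p^{*2}<\infty$.

(iii) If the law of $(\tilde k-k,\,p(k+\cdot))$ under $P_k$ does not depend on $k$, the error has the density $x\mapsto E_0\,p(\tilde k-x)$. In particular, $E_0p^*=1/2$.

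**Proof of Lemma 2.** (i) Adding a constant, we may assume $\Psi\ge0$. Let $\Gamma$ be the supremum and $A_K=\int_{-K}^KL$. Since $dP_k/dP_0=L(k)$,
$$2K\,E\Psi(\tilde\xi)=E_0\int_{-K}^K\Psi(\tilde k-k)L(k)dk\le E_0\min(A\Gamma,A_K\|\Psi\|_\infty)=\int_{-K}^KE_k\min\Big(\frac{A\Gamma}{A_K},\|\Psi\|_\infty\Big)dk .$$
Under $P_k$, the pair $(\Gamma,A_K/A)$ has the law of $(\Gamma,\int_{-K-k}^{K-k}p)$ under $P_0$. Put $k=Kx$, divide by $2K$ and let $K\to\infty$. Dominated convergence gives the bound $E_0\Gamma$.

(ii) Let $O_i$ be the oscillation of $Y$ on $[i,i+2]$. If $\hat k\in[i,i+1)$, then $1/p^*\ge e^{-O_i}$. Hence
$$E_0p^{*2}\le\sum_{i\in\mathbb Z}P(i\le\xi<i+1)^{1/2}(E_0e^{4O_i})^{1/2}.$$
The last factor is bounded in $i$, and $\xi$ has exponential tails, so the sum is finite.

(iii) Using $p(k)=L(k)p(0)$ and $\int p=1$,
$$E_0\Psi(\tilde k)=\int E_k[p(0)\Psi(\tilde k)]dk=\int E_0[p(-k)\Psi(\tilde k+k)]dk=\int\Psi(x)E_0\,p(\tilde k-x)dx .$$
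This density is continuous by (ii). Taking $\tilde k=\hat k$ and $x=0$ gives $E_0p^*=f_\xi(0)=1/2$. ∎

**Proof of Theorem 1.** Let $\pi I^2$, with $I>0$, be the left side of (3). Define the real function
$$\psi(x)=\frac1{2\pi I}\int_{-N}^Ne^{-itx}\,it\,\varphi(t)\,dt .$$
Then $\|\psi\|_2=1$, $\|\psi'\|_\infty\le N^{3/2}$ and $E\psi'(\tilde\xi)=I$. Put $M(s)=\int\psi'(s-u)L(u)du$ and $M^*=\sup_s|M(s)|$. By Lemma 2(i),
$$I\le E_0(M^*/A).\tag{6}$$
We work under $P_0$ from now on.

*Bound at one point.* The processes $L(u)$ and $L(-u)$, $u\ge0$, are independent exponential martingales started at 1. Integrating by parts, the boundary terms at zero cancel and
$$M(s)=\int_0^\infty\psi(s-u)\,dL(u)-\int_0^\infty\psi(s+u)\,dL(-u).$$
Thus $M(s)$ is the terminal value of a continuous martingale with total quadratic variation $\int\psi(s-u)^2L(u)^2du$.

Let $\mathcal E$ be the event that $L(u)\le N^4e^{-|u|/4}$ for all $u$. Since $\sup_{u\ge0}\{W(u)-u/4\}$ is exponential with rate $1/2$, we have $P_0(\mathcal E^c)\le2N^{-2}$.

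Put $\eta=1/\log N$ and $\ell_i=(1+\eta)^i$. On $\mathcal E$ we have $1\le L^*\le N^4$. So $\mathcal E$ is covered by at most $C\log^2N$ events $\mathcal E_i=\mathcal E\cap\{\ell_{i-1}\le L^*<\ell_i\}$, $i\ge1$. On $\mathcal E_i$ we have $L\le\ell_iD$, where $D(u)=\min(1,N^4e^{-|u|/4})$. The quadratic variation is then at most $\ell_i^2v(s)$, where
$$v(s)=\int\psi(s-u)^2D(u)^2du\le1,\qquad\int v(s)ds=32\log N+4 .$$
For $x\ge\sqrt2$, the exponential inequality for continuous martingales gives
$$P_0\big(|M(s)|>x\ell_i,\ \mathcal E_i\big)\le2e^{-x^2/(2v(s))}\le2v(s)e^{-x^2/2}.\tag{7}$$
The last step uses $e^{-(1/v-1)}\le v$.

*Bound on the supremum.* The Fourier transform of $M$ vanishes outside $[-N,N]$, so Bernstein's inequality gives $\|M'\|_\infty\le NM^*$. Hence $|M|\ge(1-\eta)M^*$ on an interval of length $2\eta/N$. Integrating (7) over $s$ and applying Markov's inequality,
$$P_0\big((1-\eta)M^*>x\ell_i,\ \mathcal E_i\big)\le(N/\eta)(32\log N+4)\,e^{-x^2/2}.$$
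Let $Z=\frac{1-\eta}{1+\eta}\frac{M^*}{L^*}1_{\mathcal E}$. Summing over $i$,
$$P_0(Z>x)\le e^{(x_N^2-x^2)/2},\qquad x_N^2=2\log(CN\log^4N).$$
Thus $P_0(Z>x_N+y)\le e^{-x_Ny}$ for $y\ge0$, and $E_0(Z-x_N)_+^2\le2/x_N^2$.

*Conclusion.* We have $M^*/A=p^*M^*/L^*$, and always $M^*/A\le N^{3/2}$. By (6), Lemma 2 and Cauchy-Schwarz,
$$I\le\frac{1+\eta}{1-\eta}E_0(p^*Z)+2N^{-1/2}\le\frac{1+\eta}{1-\eta}\Big(\frac{x_N}2+\frac C{x_N}\Big)+2N^{-1/2}.$$
Squaring gives $I^2\le\frac12\log N+2\log\log N+C$. ∎

**Proof of Proposition 1.** The log-likelihood ratio of the local parameter $v$ against $0$ is, under $0$,
$$\sum_t\big\{\pm z_t'\delta_T\,\varepsilon_t/\sigma^2-(z_t'\delta_T)^2/(2\sigma^2)\big\},$$
where the sum runs over the periods between the two dates. It is Gaussian given the regressors. By stationarity and ergodicity, $\sigma^{-2}\sum_t(z_t'\delta_T)^2\to|v|$ in probability. So its finite-dimensional laws converge to those of $Y$ under $P_0$. Since $E_0e^{Y(v)}=1$, the experiments converge to $(P_v)_{v\in\mathbb R}$.

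When experiments converge to a dominated limit, any statistic that converges in law under every parameter is matched by a randomized statistic in the limit experiment (van der Vaart (1998), Theorem 9.3). Applied to $(\tilde k_T-[\tau T])/\omega$, this gives a statistic distributed as $v+\tilde\xi$ under each $P_v$. ∎

**Proof of Lemma 1.** (i) The law of the grid is translation invariant. So Lemma 2(iii) applies, and $q(x)=E_0\,p(\bar k-x)$. The independent term $\zeta$ gives $|\varphi_q|\le|\varphi_w|$.

As $\epsilon\to0$, $\check k\to\hat k$ almost surely, because $Y$ is continuous, tends to $-\infty$ and has a unique maximum. The function $p$ is uniformly continuous and bounded by $p^*$, so $q\to f_\xi$ uniformly.

Under $P_0$, both $|\check k|$ and $|\hat k|$ are at most $\sup\{|u|:Y(u)\ge\min_{[0,1]}Y\}$, which has exponential tails. Hence $E(\check k-\hat k)^2\to0$. Finally, $|\tilde k-\check k|\le\epsilon$.

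(ii) Let $\bar\xi=\bar k-k$. Integrating $m'$ against the drift in (2) gives
$$X(s)=X^0(s)+m(\bar\xi+s),\qquad X^0(s)=\int m'(u-\bar k-s)\,dW(u).\tag{8}$$
The integrand is supported in the cell $[\check k,\check k+\epsilon]$ and has integral zero. So $X^0$ depends on $W$ only through its Brownian bridge in that cell.

The bridges in the cells are independent of $U$, $\zeta$ and the increments of $W$ between grid points, and these variables determine $\bar k$. Therefore $X^0$ is independent of $\bar\xi$ and has the stated law.

Given $\bar\xi=x$ and $\mu$, the law of $S$ is $e^{m(x+s)}\mu(ds)/(1+b(x))$. Since $\tilde\xi=\bar\xi+S$, the change of variables $u=x+s$ gives (4). ∎

We shall use (4) in the form
$$\varphi=\varphi_G+\varphi_{\nu G},\qquad\varphi_G(t)=E\big[\varphi_\mu(t)\,\varphi_{q/(1+b)}(t)\big],\qquad|\varphi_b|\le|\varphi_\nu| .\tag{9}$$

**Proof of Theorem 2.** For $0<\gamma<\sqrt2$ and $0<d<\epsilon/8$, take
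$$m(u)=\gamma\sqrt2\,\big(\sqrt d-\sqrt{|u|}\big)_+ .$$
Choose $d$ so small that $e^{m(0)}\le3/2$. An integration by parts gives
$$\varphi_m(t)=\gamma\sqrt2\,|t|^{-3/2}\int_0^{d|t|}\frac{\sin v}{\sqrt v}\,dv .$$
This is nonnegative and asymptotic to $\gamma\sqrt\pi\,|t|^{-3/2}$.

*Definition of the rule.* The covariance $\kappa(x)=\int m'(u)m'(u+x)du$ is continuous for $x\ne0$. For $0<|x|<d$,
$$\kappa(x)=\gamma^2\big\{\log(1/|x|)+2\log\big(\sqrt d+\sqrt{d-|x|}\big)-\pi/2\big\}.$$
Let $m_\delta$ be even smooth mollifications of $m$, and let $X^0_\delta$ be the corresponding processes.

We use the following standard result. Consider a Gaussian field on an interval with covariance $\gamma^2\log(1/|s-s'|)$ plus a continuous function, where $\gamma<\sqrt2$. Then the measures $w(s)\exp\{X^0_\delta(s)-\frac12\operatorname{Var}X^0_\delta(s)\}ds$ converge weakly, in probability, to a finite measure $\mathcal M$ (Berestycki (2017), Theorem 1.1). Almost surely, $\mathcal M$ is nonzero and has no atom (Kahane (1985); Berestycki and Powell (2025), Chapter 3).

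Let $\mu$ be $\mathcal M$ divided by its mass. Since $m_\delta\to m$ uniformly, (8) shows that the law from which $S$ is drawn converges in probability to $e^{m(\bar\xi+s)}\mu(ds)/(1+b(\bar\xi))$. The $P_k$ are mutually absolutely continuous, so this limit is one and the same statistic for all $k$. We draw $S$ from it. Lemma 1(i), (4) and (9) remain valid.

*Decay of $\varphi_\mu$.* By Fatou's lemma, off the diagonal the measure $E(\mathcal M\otimes\mathcal M)$ is at most $w(s)w(s')e^{\kappa(s-s')}ds\,ds'$. The diagonal has no mass, because $\mathcal M$ has no atom. So the probability measure $E(\mu\otimes\mu)$ is absolutely continuous. The Riemann-Lebesgue lemma gives
$$E|\varphi_\mu(t)|^2\to0\qquad\text{as }|t|\to\infty .\tag{10}$$
(Garban and Vargas (2023) study such decay in depth.)

*Products.* For continuous integrable $f$, let
$$\|f\|_A=\frac1{2\pi}\int|\varphi_f|,\qquad\|f\|_*=\sup_t(1+|t|)^{3/2}|\varphi_f(t)|,\qquad\ell(f)=\lim_{|t|\to\infty}|t|^{3/2}\varphi_f(t),$$
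the last when the limit exists. The norm $\|\cdot\|_A$ is submultiplicative and is at most $\|\cdot\|_*$. If $i$ frequencies sum to $t$, one of them has modulus at least $|t|/i$. Hence
$$\|f_1\cdots f_i\|_*\le i^{3/2}\sum_{j}\|f_j\|_*\prod_{l\ne j}\|f_l\|_A .\tag{11}$$
Moreover, if $\ell(f_1)$ and $\ell(f_2)$ exist, then
$$\ell(f_1f_2)=f_1(0)\ell(f_2)+f_2(0)\ell(f_1).\tag{12}$$
To see this, split $\int\varphi_{f_1}(v)\varphi_{f_2}(t-v)dv$ according to whether $|v|\le|t-v|$, and apply dominated convergence to each part.

*Tail of $\varphi$.* By (11), the series $\nu=\sum_{i\ge1}m^i/i!$ converges in $\|\cdot\|_*$. By (12), $\ell(\nu)=e^{m(0)}\gamma\sqrt\pi$. Since $\|m\|_A=m(0)$, we have $\|b\|_A\le\|\nu\|_A\le1/2$ and $\|b\|_*\le\|\nu\|_*$.

Applying (11) to $q/(1+b)=\sum_{i\ge0}q(-b)^i$ bounds $\|q/(1+b)\|_*$ by a nonrandom constant. Then (9) and (10) give $\ell(G)=0$. Since $g=G+\nu G$, (12) gives
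$$\ell(g)=G(0)\ell(\nu)=g(0)\,\gamma\sqrt\pi .$$
As $1+b\le e^{m(0)}$, formula (4) yields $g(0)\ge\min_{|x|\le\epsilon}q(x)$. This minimum tends to $1/2$ as $\epsilon\to0$. So $\ell(g)>c$ when $\epsilon$ is small and $\gamma$ is close to $\sqrt2$.

*Removing zeros.* With probability $1/2$, apply the rule to the time-reversed path and change the sign of the result. This replaces $\varphi$ by its real part. Use this symmetrized rule with probability $\lambda=c/\ell(g)<1$. Otherwise report $\hat k$ plus an independent exponential variable with mean $\epsilon$. The characteristic function of the error becomes
$$\lambda\operatorname{Re}\varphi(t)+(1-\lambda)\frac{\varphi_\xi(t)}{1-i\epsilon t}.$$
It is asymptotic to $c|t|^{-3/2}$, and its imaginary part is nonzero for $t\ne0$. Lemma 1(i) gives $E(\tilde k-\hat k)^2\le\eta$ for small $\epsilon$. ∎

**Proof of Proposition 2.** By Parseval's identity, $\|H'\|_2^2<1/2$. Let $q_0=(q*w)(0)$, which tends to $1/2$ as $\epsilon\to0$. Fix $\epsilon$ so small that $\gamma=\|H'\|_2/q_0<\sqrt2$ and $E(\tilde k-\hat k)^2\le\eta$. For large $N$, take
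$$m(u)=q_0^{-1}\sqrt{(\log N)/N}\,H(Nu),$$
and put $\rho=N^{-3/2}\sqrt{\log N}$. Then $\operatorname{Var}X^0(s)=\gamma^2\log N$, and $X^0$ has dependence range $O(1/N)$.

Let $\Lambda(s)=e^{X^0(s)}N^{-\gamma^2/2}$ and $J(t)=\int e^{its}w(s)\Lambda(s)ds$, so that $\varphi_\mu(t)=J(t)/J(0)$. Cut the support of $w$ into $O(N)$ blocks of length $C/N$, with $C$ large. The contributions of the odd blocks are independent, and so are those of the even blocks.

For independent centered variables and $1\le\alpha\le2$, $E|\sum Z_i|^\alpha\le2\sum E|Z_i|^\alpha$ (von Bahr and Esseen (1965)). Taking $1<\alpha<\min(2,2/\gamma^2)$, we obtain
$$\sup_tE|J(t)-\varphi_w(t)|^\alpha\le CN^{1-\alpha}E\Lambda(0)^\alpha=CN^{-(\alpha-1)(1-\alpha\gamma^2/2)}\to0 .$$
Since $|\varphi_\mu(t)-J(t)|\le|J(0)-1|$, it follows that
$$\sup_tE|\varphi_\mu(t)-\varphi_w(t)|\to0 .\tag{13}$$

We have $\|b\|_\infty\le\|\nu\|_\infty\to0$ and $\|b\|_1\le\|\nu\|_1=O(\rho)$. Hence $\|q/(1+b)-q\|_1\le C\rho$. By (9), (13) and the rapid decay of $\varphi_w$,
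$$|\varphi_G(t)|\le|\varphi_q(t)|+C\rho\,E|\varphi_\mu(t)|=o(\rho)$$
uniformly in $|t|\ge\sqrt N$.

On the shrinking support of $\nu$, uniformly,
$$G(u)=E\int q(-s)\mu(ds)+o(1)=\frac1{2\pi}\int\varphi_q(t)\,E\varphi_\mu(t)\,dt+o(1)=q_0+o(1).$$
Also $\|\nu-m\|_1=o(\rho)$. Therefore $\varphi_{\nu G}(t)=q_0\varphi_m(t)+o(\rho)=\rho\{\varphi_H(t/N)+o(1)\}$, uniformly in $t$. The result follows from (9). ∎

The lower bounds in Theorems 3 and 4 both come from the next lemma.

**Lemma 3.** Assume A1 to A3. Let $a$ be continuous on $[0,1]$ and positive on $(0,1)$, with $\int_0^1x^ra(x)dx=\pi Q$. Consider a sequence of panels and of numbers $N\to\infty$ with $N^{2r+3}\le n=O(N^{2r+4})$. Suppose that, for some $R=o(N^{3/2})$,
$$\bar\tau:=\max_jP(|\omega_j\tilde\xi_j|>R)=o(N^{2r+1}/n),\tag{14}$$
and that
$$\limsup\ N^{-2r-2}\sum_j\int_0^Na(t/N)^2|\varphi_j(\omega_jt)|^2dt\le\int_0^1(1-x^r)a(x)dx .\tag{15}$$
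Then $\liminf N^{2r}\mathcal R_n\ge\pi^{-1}\int_0^1a(x)dx$.

**Proof of Lemma 3.** We may assume $R\ge1$. Choose $B=o(N^{3/2})$ with $R/B\to0$, and fix a small $\eta>0$.

*The prior.* Let $w_0$ be a smooth density supported in $[-1,1]$. Put $\chi=1_{[0,B]}*w_0$, so that $\sum_{i\in\mathbb Z}\chi(\cdot+iB)=1$. Let $f_0$ be the uniform density on $[-4R,B+4R]$ convolved with $w_0$.

Enumerate as $h_l$ the functions $\sqrt{2/B}\cos(t_lx)$ and $\sqrt{2/B}\sin(t_lx)$ with $t_l\in(2\pi/B)\mathbb Z\cap[\eta N,(1-\eta)N]$. They are orthonormal on $[0,B]$, and there are asymptotically $B/\pi$ of them per unit of frequency. Define
$$f_\theta=f_0+\chi\sum_l\theta_lh_l,\qquad\theta_l=\sigma_lZ_l,\qquad\sigma_l^2=\frac{a_l\,(N/t_l)^r}{BN^{2r+1}},\qquad a_l=a(t_l/N).$$
The $Z_l$ are i.i.d. with $EZ_l^2=1$, and have a smooth density on a compact interval with Fisher information at most $1+\eta$.

Each $\chi h_l$ has integral zero. Also $\|f_\theta-f_0\|_\infty=O(N^{1/2-r})=o(1/B)$. So $f_\theta$ is a density, and $f_\theta=(1+o(1))f_0$ uniformly.

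We have $|\theta|^2=O(N^{-2r})$. Leibniz's rule then gives $\|f_\theta^{(r)}\|_2\le(\sum_lt_l^{2r}\theta_l^2)^{1/2}+o(1)$. By Chebyshev's inequality, the sum converges in probability to $\pi^{-1}\int_\eta^{1-\eta}x^ra<Q$. Thus $P(f_\theta\in\mathcal F)\to1$.

*Fisher information.* The density of $\tilde k_j$ is $g_j(x)=Ef_\theta(x-\omega_j\tilde\xi_j)$. Its derivative in $\theta_l$ is $g_{jl}(x)=E(\chi h_l)(x-\omega_j\tilde\xi_j)$.

Since $\bar\tau\to0$, we have $g_j\ge(1-o(1))/B$ on $[-2R,B+2R]$. Everywhere $|g_{jl}|\le C\sqrt B\,g_j$. The integral of $|g_{jl}|$ outside that interval is at most $\bar\tau\|\chi h_l\|_1\le\bar\tau\sqrt{2B}$. Hence, uniformly in $\theta$, $j$ and $l$,
$$\int\frac{g_{jl}^2}{g_j}\le I_{jl}:=(1+o(1))\frac B\pi\int_0^\infty|\varphi_{\chi h_l}(t)|^2|\varphi_j(\omega_jt)|^2dt+CB\bar\tau .$$

The $B$-periodization of $\chi(x)e^{itx}$ has modulus at most one. Bessel's inequality therefore gives $\sum_l|\varphi_{\chi h_l}(t)|^2\le B$.

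Because $|\varphi_\chi(v)|\le2|\varphi_{w_0}(v)|/|v|$, the range $|t-t_l|>\sqrt N$ contributes less than any negative power of $N$. In the remaining range, $0<t<N$ and $a_l=(1+o(1))a(t/N)$. By (14) and (15),
$$\sum_la_l^2\sum_jI_{jl}\le\frac{B^2N^{2r+2}}\pi\Big\{\int_0^1(1-x^r)a+o(1)\Big\}.\tag{16}$$

*Bayes risk.* Let $\beta_l(\theta)=\int_0^Bf_\theta h_l$. It is affine in $\theta$, with $\partial\beta_l/\partial\theta_l\ge1-4/B$. Given an estimator $\hat f_k$, let $\hat\beta$ be the projection of $(\int_0^B\hat f_kh_l)_l$ on the compact convex range of $\beta$. Then $|\hat\beta-\beta(\theta)|^2$ is at most $\int(\hat f_k-f_\theta)^2$, and is also at most $CN^{-2r}$. Since $P(f_\theta\notin\mathcal F)\to0$,
$$\sup_{\mathcal F}E\int(\hat f_k-f_k)^2\ge E|\hat\beta-\beta(\theta)|^2-o(N^{-2r}).$$
Apply the van Trees inequality (Gill and Levit (1995)) to each coordinate, given the others, and then Cauchy-Schwarz:
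$$E|\hat\beta-\beta(\theta)|^2\ge\sum_l\frac{(1-4/B)^2}{\sum_jI_{jl}+(1+\eta)\sigma_l^{-2}}\ge\frac{(1-4/B)^2\,(\sum_la_l)^2}{\sum_la_l^2\{\sum_jI_{jl}+(1+\eta)\sigma_l^{-2}\}} .$$
Here $\sum_la_l\sim(BN/\pi)\int_\eta^{1-\eta}a$ and $\sum_la_l^2\sigma_l^{-2}\sim(B^2N^{2r+2}/\pi)\int_\eta^{1-\eta}x^ra$. With (16),
$$\liminf N^{2r}\mathcal R_n\ge\frac1\pi\,\frac{\big(\int_\eta^{1-\eta}a\big)^2}{\int_0^1(1-x^r)a+(1+\eta)\int_0^1x^ra}.$$
Letting $\eta\to0$ completes the proof. ∎

For the upper bounds, note that the ratio in (5) is unbiased for $\varphi_{f_k}(t)$, with variance at most $1/\sum_j|\varphi_j(\omega_jt)|^2$. By Parseval's identity, the estimator (5) satisfies
$$\sup_{\mathcal F}\mathrm{MISE}\le QN^{-2r}+\frac1\pi\int_0^N\frac{(1-(t/N)^r)^2}{\sum_j|\varphi_j(\omega_jt)|^2}\,dt .\tag{17}$$

**Proof of Theorem 3.** Put
$$\alpha=\frac{2\pi(r+2)(r+4)Q}r,\qquad a(x)=\alpha x^3(1-x^r),\qquad b_r=\int_0^1x^3(1-x^r)^2dx=\frac{r^2}{4(r+2)(r+4)} .$$
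Then $\int x^ra=\pi Q$, $\int(1-x^r)a=\alpha b_r=\pi rQ/2$ and $\pi^{-1}\int a=(r+2)Q/2$. If $N^{2r+4}\sim\alpha c^2n/\omega^3$, then $\frac12(r+2)QN^{-2r}\sim\mathcal A(c^2n)$.

*Upper bound.* Under the conditions of (i), the second term of (17) is asymptotic to $\omega^3b_rN^4/(\pi c^2n)\sim\frac12rQN^{-2r}$. So the MISE is at most $(1+o(1))\mathcal A(c^2n)$.

*Lower bounds.* Since $E\tilde\xi^2<\infty$, we have $N^3P(|\omega\tilde\xi|>\delta N^{3/2})\to0$ for every $\delta>0$. Letting $\delta\to0$ slowly gives (14). Define
$$F(N)=\int_0^N(t/N)^4\big(1-(t/N)^r\big)^2\,t^2|\varphi(\omega t)|^2dt .$$
Condition (15) then reads $\limsup F(N)\le c^2b_r/\omega^3$. In case (i) it holds by dominated convergence, and Lemma 3 proves (i).

For an arbitrary rule, Fubini's theorem and Theorem 1 give, as $K\to\infty$,
$$\int_1^KF(N)\frac{dN}N\le b_r\int_0^Kt^2|\varphi(\omega t)|^2dt\le\Big(\frac\pi2+o(1)\Big)\frac{b_r}{\omega^3}\log K .$$
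So there is a sequence $N_i\to\infty$ with $\limsup F(N_i)\le\pi b_r/(2\omega^3)$. Apply Lemma 3 with $c^2=\pi/2$ and $n_i=[2\omega^3N_i^{2r+4}/(\pi\alpha)]$. This proves (ii). The last assertion follows from (i), (ii) and Theorem 2. ∎

**Proof of Theorem 4.** Put $c_r=\int_0^1x(1-x^r)dx=r/(2r+4)$, and define $N$ by
$$N^{2r+4}=\frac{\pi^2(r+2)Q\,n_\omega\log n}{2r}.$$
Then $N^{2r+4}\sim\pi^2(r+2)^2Q\,n_\omega(\log N)/r$. We must show that $\mathcal R_n^*\sim\frac12(r+2)QN^{-2r}$.

*Lower bound.* Take any sequence of admissible rules, and let $a(x)=\alpha x$ with $\alpha=\pi(r+2)Q$. By Theorem 1 and A2,
$$\sum_j\int_0^Nt^2|\varphi_j(\omega_jt)|^2dt\le\Big(\frac\pi2+o(1)\Big)n_\omega\log N .$$
The left side of (15) is therefore at most $\alpha^2r/\{2\pi(r+2)^2Q\}=\alpha c_r$, which is the right side.

For $R=N^{3/2}(\log N)^{-1/4}$, Chebyshev's inequality gives $n\bar\tau=O\big(N^{2r+1}(\log N)^{-1/2}\big)$, so (14) holds. Lemma 3 yields $\liminf N^{2r}\mathcal R_n^*\ge(r+2)Q/2$.

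*Upper bound.* Fix $\eta>0$. We first find $H$ as in Proposition 2 with $\varphi_H>0$ on $[0,1]$ and
$$\int_0^1\frac{(1-x^r)^2}{\varphi_H(x)^2}dx<(1+\eta)\frac{2c_r^2}\pi .\tag{18}$$
For small $\delta$, the positive function on $[0,1]$ defined by
$$F_\delta(x)^2=(1-\delta)\frac\pi{2c_r}\,\frac{1-x^r+\delta^2}{x+\delta^2}$$
satisfies (18) in place of $\varphi_H$, and $\int_0^1x^2F_\delta^2<\pi/2$. Extend it to an even, continuous, compactly supported function with $\int_0^\infty x^2F_\delta^2<\pi/2$. Such a function is a limit, in the norm $\sup(1+x^2)|\cdot|$, of Fourier transforms of even, smooth, compactly supported functions. This gives $H$.

Date $\lceil n/\log n\rceil$ of the series by least squares. Date each other series $j$ by the rule of Proposition 2 with index $\omega_jN$, chosen close enough to $\hat k$ that $E\tilde\xi_j^2\le V$.

Thanks to the first group, the range $t\le N^{2/3}$ contributes $O(N^{8/3}(\log n)/n)=o(N^{-2r})$ to (17). For $N^{2/3}\le t\le N$, the second group gives, uniformly,
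$$\sum_j|\varphi_j(\omega_jt)|^2\ge(1-o(1))\,n_\omega N^{-3}(\log N)\,\varphi_H(t/N)^2 .$$
By (18), the second term of (17) is at most
$$(1+\eta+o(1))\frac{2c_r^2N^4}{\pi^2n_\omega\log N}=(1+\eta+o(1))\,\frac{rQ}2N^{-2r}.$$
Adding $QN^{-2r}$ and letting $\eta\to0$ completes the proof. ∎
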